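# Learning Convex Halfspaces on Weighted Graphs of Low Density Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of geodesically convex halfspaces of a weighted graph by the density dimension of its shortest path metric. The known bounds for learning such halfspaces rest on the Radon number, which is estimated through the treewidth or the largest clique minor. These estimates grow polynomially with the number of vertices $n$ already on three-dimensional grids. We show that a connected graph of density dimension $\operatorname{dens}$, in which every ball whose radius is the largest edge weight has at most $b$ vertices, has at most $2^t$ halfspaces, where
$$t=b\cdot 2^{O(\operatorname{dens}\cdot\sqrt{\log n})}.$$
No margin, separation axiom or excluded minor is assumed. For bounded density dimension and $b=n^{o(1)}$, the VC dimension and the optimal online mistake bound are therefore $n^{o(1)}$. Under the same assumptions we list all halfspaces in time $2^{n^{o(1)}}$ times a polynomial in the input size, although separating two vertex sets by a halfspace is NP-complete in general. The bound applies to grids of fixed dimension with weights of bounded ratio and to neighbourhood graphs of bounded stretch in fixed dimension. We do not know whether the factor $2^{O(\sqrt{\log n})}$ can be made polylogarithmic.

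## 1 Introduction

A halfspace of a graph is a set of vertices such that both the set and its complement are closed under shortest paths. Thiessen and Gärtner [2021] studied halfspaces as a counterpart of linear classifiers for data given by a weighted graph. They showed that the VC dimension of halfspaces is at most $2\operatorname{tw}(G)+1$, where $\operatorname{tw}(G)$ is the treewidth. Their argument passes through the Radon number and the largest clique minor.

Graphs built from geometric data fit this bound badly. A voxel grid, or the neighbourhood graph of a dense sample of a cube, has treewidth and clique minors of size $n^{\Omega(1)}$. Linear classifiers on the same points have constant VC dimension. This raises the question whether low dimension also limits the capacity of graph halfspaces.

Dimension alone does not. In the complete Euclidean graph on points in general position in the plane, every vertex set is a halfspace. We show that this kind of local crowding is the only way to obtain polynomial capacity in bounded dimension. Let $\mathcal H(G)$ be the set of halfspaces of $G$. Let $\mu$ be the density constant of its shortest path metric, and let $d(G)<n$ be the largest number of edges on a shortest path.

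**Theorem 1.** *Let $G$ be a connected graph with positive edge weights, the largest of which is $w$. If every ball of radius $w$ has at most $b$ vertices, then*
$$\log|\mathcal H(G)|\le b\,\mu^{16\lceil\sqrt{\log d(G)}\rceil}.$$

Counting vertices gives only $\log|\mathcal H(G)|\le n\le b\,\mu^{\lceil\log d(G)\rceil}$, which is polynomial in $d(G)$ for fixed $\mu$. Theorem 1 takes the square root of this exponent.

Our contributions are as follows.

- We prove Theorem 1 in a more general form that also allows long edges, provided they are sparse (Theorem 5).
- We give an algorithm that lists all halfspaces in time exponential in a bound of the same form (Theorem 6).
- We derive guarantees for passive, online and active learning (Corollary 7), and evaluate them on geometric graph families (Table 1).

The proof starts from a simple observation. Suppose two halfspaces agree on a large ball and differ at a vertex just outside it. Then the labels near the centre of the ball reappear near that vertex. Repeating this along a random walk collects the labels of several distant places in one small ball. In low dimension there are few small balls, so one of them must carry a constant fraction of all the information.

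## 2 Preliminaries

Throughout, $G=(V,E)$ is a finite, connected, undirected graph with $n\ge2$ vertices and positive edge weights. Logarithms are to base $2$. We write $d(u,v)$ for the shortest path distance and $\operatorname{diam}(G)$ for its maximum. Balls and intervals are
$$B(x,r)=\{v \mid d(x,v)\le r\},\qquad I(u,z)=\{v\mid d(u,v)+d(v,z)=d(u,z)\}.$$

A labelling $\lambda\colon S\to\{0,1\}$ of a set $S\subseteq V$ is *consistent* if $\lambda(v)=\lambda(u)$ whenever $u,v,z\in S$, $v\in I(u,z)$ and $\lambda(u)=\lambda(z)$. Intervals are always taken in $G$. We identify $\mathcal H(G)$ with the set of consistent labellings of $V$, including the two constant ones. The query complexity $\operatorname{qc}(G)$ is the worst-case number of label queries that an optimal adaptive strategy needs to identify a member of $\mathcal H(G)$.

The *density constant* $\mu$ is the least integer such that every ball $B(x,r)$ contains at most $\mu$ vertices with pairwise distances greater than $r/2$. The *density dimension* is $\operatorname{dens}=\log\mu$ [Gottlieb et al., 2017]. We use two standard facts.

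**Fact.**

1. We have $\mu\ge2$. For every integer $j\ge 0$, a ball of radius $2^jr$ can be covered by at most $\mu^j$ balls of radius $r$, and such a cover can be found greedily.
2. If $V\subseteq\mathbb R^m$ and $\|u-v\|\le d(u,v)\le c\|u-v\|$ for some norm and all $u,v\in V$, then $\mu\le(4c+1)^m$.

*Proof.*

1. Two distinct vertices show that $\mu\ge2$. In a ball of radius $2r$, choose a maximal set with pairwise distances greater than $r$. The balls of radius $r$ around its at most $\mu$ vertices cover the ball. Now iterate.
2. Take vertices of $B(x,r)$ with pairwise distances greater than $r/2$. The norm balls of radius $r/(4c)$ around them are disjoint and lie in a norm ball of radius $r+r/(4c)$. Compare volumes. ∎

When the inequalities in Fact 2 hold, we say that $G$ has *stretch* at most $c$.

For a scale $\varepsilon>0$, the *local size* $b_\varepsilon(G)$ is the least integer $b$ such that, for all $x\in V$:

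- the ball $B(x,\varepsilon)$ has at most $b$ vertices, and
- for every $r\ge\varepsilon$, at most $b$ vertices of $B(x,r)$ are incident with an edge of weight greater than $r$.

The second condition is void when $\varepsilon$ is the largest edge weight.

## 3 Bounding the number of halfspaces

In this section we fix $0<\varepsilon<\operatorname{diam}(G)$ and put
$$b=b_\varepsilon(G),\qquad s=\Big\lceil\sqrt{\log(\operatorname{diam}(G)/\varepsilon)}\Big\rceil\ge1,\qquad \rho=2^{s+2}.$$

We first show how a disagreement between two halfspaces copies labels from one place to another.

**Lemma 2.** *Let $\lambda,\lambda'$ be consistent labellings of $\Omega\subseteq V$ that differ at $q\in\Omega$. Let $p\in V$ and $r,\delta\ge0$. Assume that*
$$Y=\{y\in V\mid d(p,y)<d(p,q)-\delta\}$$
*is contained in $\Omega$ and that $\lambda=\lambda'$ on $Y$. If $u\in B(p,r)$ and $v\in I(q,u)$ with $d(q,v)>2r+\delta$, then $u,v\in Y$ and $\lambda(v)=\lambda(u)$.*

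*Proof.* Every $y\in I(q,u)$ with $d(q,y)>2r+\delta$ satisfies
$$d(p,y)\le d(p,u)+d(u,q)-d(q,y)\le 2r+d(p,q)-d(q,y)<d(p,q)-\delta .$$
This applies to $y=v$ and to $y=u$. So both lie in $Y$, where the two labellings agree. One of the two labellings gives $q$ the label $\lambda(u)$. By consistency, it gives $v$ this label as well. ∎

Next we need a way to measure information. Let $F$ be a non-empty set of labellings of $\Omega$, and let $P_1,\dots,P_K$ be an ordered partition of $\Omega$. For $\lambda\in F$, let $F_i(\lambda)$ consist of the members of $F$ that agree with $\lambda$ on $P_1\cup\dots\cup P_i$. The *surprise* of $P_i$ is
$$e_\lambda(P_i)=\log\frac{|F_{i-1}(\lambda)|}{|F_i(\lambda)|}.$$
Surprises are non-negative and sum to $\log|F|$. If $e_\lambda(P_i)>0$, then some member of $F$ agrees with $\lambda$ on all earlier parts and differs from it on $P_i$. The next lemma is a standard coding argument.

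**Lemma 3.** *Let $J\subseteq\{1,\dots,K\}$, let $\alpha$ be a labelling of $\bigcup_{i\in J}P_i$, and let $a\ge0$. At most $2^{-a}|F|$ labellings $\lambda\in F$ extend $\alpha$ and satisfy $\sum_{i\in J}e_\lambda(P_i)\ge a$.*

*Proof.* Label the parts one after the other. For $i\in J$, use $\alpha$. For $i\notin J$, draw a uniformly random member of $F$ that agrees with the labels chosen so far, and copy its labels on $P_i$. Abort if there is no such member. A labelling $\lambda\in F$ that extends $\alpha$ is produced with probability
$$\prod_{i\notin J}2^{-e_\lambda(P_i)}=\frac1{|F|}\,2^{\sum_{i\in J}e_\lambda(P_i)}.$$
These probabilities sum to at most one. ∎

We count labellings locally, as this will also give the algorithm. Let $\mathcal L(x,r)$ be the set of labellings of $B(x,r)$ that extend to a consistent labelling of $B(x,\rho r)$. It contains the restriction of every halfspace. Put
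$$M(r)=\max_{x\in V}\log|\mathcal L(x,r)|.$$
The main step shows that multiplying the radius by $2^s$ multiplies $M$ by a factor independent of $s$, up to an additive term.

**Lemma 4.** *For every $r\ge2^{s+1}\varepsilon$,*
$$M(2^sr)\le\mu^7\big(M(r)+\mu^{7s}(b+4s\log n)\big).$$

*Proof.* Fix $x\in V$ and put
$$R=2^sr,\qquad \delta=r/2^{s+1}\ge\varepsilon,\qquad \Omega=B(x,\rho R).$$
For every member of $\mathcal L(x,R)$ choose one consistent extension to $\Omega$, and let $F$ be the set of these extensions. Distinct members of $F$ differ on $B(x,R)$. We have to bound $T=\log|F|$. The constant labellings show that $T\ge1$.

**Cells and windows.** We have $\rho R=2^{3s+4}\cdot\delta/2$ and $3s+4\le7s$. By Fact 1, we can partition $\Omega$ into
$$K\le\min\{n,\mu^{7s}\}$$
non-empty *cells* of diameter at most $\delta$. Choose a vertex $c_P$ in every cell $P$.

Let $Z$ be the set of vertices of $\Omega$ that are incident with an edge of weight greater than $\delta$. Since $P\subseteq B(c_P,\delta)$, the definition of the local size gives $|Z|\le bK$.

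A *window* is a ball $B(c_P,r)$ with $d(x,c_P)\le2^{s+1}R$. There are at most $K$ windows. As $r\le R/2$, every window satisfies $B(c_P,\rho r)\subseteq\Omega$. Hence the members of $F$ have at most $2^{M(r)}$ different restrictions to any one window.

For $p\in\Omega$, order the cells by non-decreasing distance $d(p,P)=\min_{y\in P}d(p,y)$, breaking ties in a fixed way. We write $e_{\lambda,p}$ for the surprise with respect to this order.

**Decoders.** Put $r_j=(2^{j+1}-2)\delta$ for $0\le j\le s$. Then
$$r_j=2r_{j-1}+2\delta\quad(1\le j\le s),\qquad r_s+\delta\le r.$$
Fix a shortest path for every ordered pair of vertices. For $2\le j\le s$ and $q\in V$, define a map $\varphi_{j,q}\colon V\to V$ as follows.

- If $u\in Z$ or $d(q,u)\le2r_{j-1}+\delta$, then $\varphi_{j,q}(u)=u$.
- Otherwise, $\varphi_{j,q}(u)$ is the first vertex on the fixed path from $q$ to $u$ whose distance from $q$ exceeds $2r_{j-1}+\delta$.

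A *decoder* is a composition
$$\varphi_{s,q_s}\circ\dots\circ\varphi_{j+1,q_{j+1}}$$
with $1\le j\le s$ and $q_{j+1},\dots,q_s\in V$. For $j=s$ it is the identity. There are at most $1+n+\dots+n^{s-1}\le n^s-1$ decoders, and they do not depend on any labelling.

Given $\lambda\in F$, a cell $P$ is *readable* from a window $C$ if some decoder $\varphi$ satisfies
$$\varphi(u)\in C\cup Z\quad\text{and}\quad\lambda(\varphi(u))=\lambda(u)\qquad\text{for all }u\in P.$$

**A labelling of which every window reads little.** Put
$$a=M(r)+bK+4sK\log n.$$
We claim that some $\lambda\in F$ satisfies
$$\sum_{P\text{ readable from }C}e_{\lambda,p}(P)<a\qquad\text{for all }p\in\Omega\text{ and all windows }C.\tag{1}$$

Fix $p$ and $C$. The set of readable cells and the labels on them are determined by three pieces of data:

- the labels on $C$,
- the labels on $Z$, and
- for every cell, either a decoder that reads it or a mark saying that it is not readable.

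So at most $2^{M(r)+bK}n^{sK}$ partial labellings arise in this way as $\lambda$ ranges over $F$. Apply Lemma 3 to each of them. The fraction of $F$ that violates the inequality in (1) for this pair $(p,C)$ is at most
$$2^{M(r)+bK}\,n^{sK}\,2^{-a}=n^{-3sK}\le n^{-3}.$$
There are at most $n^2$ pairs, which proves the claim. Fix such a labelling $\lambda$.

**A random walk.** Let $q_0=x$. For $j=1,\dots,s$, draw a cell $P_j$, choosing $P$ with probability $e_{\lambda,q_{j-1}}(P)/T$. The drawn cell has positive surprise. So some $\lambda_j\in F$ agrees with $\lambda$ on all cells that precede $P_j$ in the order of $q_{j-1}$, and differs from $\lambda$ at a vertex $q_j\in P_j$. Select $\lambda_j$ and $q_j$ by any fixed rule.

We first bound how far the walk moves. The labellings $\lambda$ and $\lambda_j$ differ at some vertex of $B(x,R)$, and the cell of this vertex does not precede $P_j$. Therefore $d(q_{j-1},P_j)\le d(q_{j-1},x)+R$. As $\delta\le R$, this gives
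$$d(q_{j-1},q_j)\le d(q_{j-1},x)+2R.$$
Every vertex within distance $d(q_{j-1},q_j)$ of $q_{j-1}$, including $q_j$, is thus within distance $2d(q_{j-1},x)+2R$ of $x$. By induction on $j$,
$$B\big(q_{j-1},d(q_{j-1},q_j)\big)\subseteq B\big(x,(2^{j+1}-2)R\big)\subseteq\Omega.\tag{2}$$
In particular, all balls $B(q_j,r_j)$ lie in $\Omega$, and $C^*=B(c_{P_s},r)$ is a window.

**The last window reads every drawn cell.** Let $2\le j\le s$, and consider a vertex $y$ with
$$d(q_{j-1},y)<d(q_{j-1},q_j)-\delta.$$
By (2), it lies in $\Omega$. The right-hand side is at most $d(q_{j-1},P_j)$, so the cell of $y$ precedes $P_j$, and $\lambda_j(y)=\lambda(y)$. Hence Lemma 2 applies to $\lambda$ and $\lambda_j$ with $p=q_{j-1}$, $q=q_j$ and radius $r_{j-1}$.

We deduce that
$$\varphi_{j,q_j}\text{ maps }B(q_{j-1},r_{j-1})\cup Z\text{ into }B(q_j,r_j)\cup Z\text{ and preserves }\lambda.\tag{3}$$
A vertex $u$ that falls under the first case of the definition is fixed, and it lies in $Z$ or in $B(q_j,r_j)$. In the second case we have $u\in B(q_{j-1},r_{j-1})$. By Lemma 2, its image $v$ lies in $\Omega$ and has the label $\lambda(u)$. Consider the edge by which the path from $q_j$ enters $v$. If its weight exceeds $\delta$, then $v\in Z$. Otherwise $d(q_j,v)\le2r_{j-1}+2\delta=r_j$. This proves (3).

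For $1\le j\le s$ we have $P_j\subseteq B(q_j,r_j)$, and we also have $B(q_s,r_s)\subseteq C^*$. By repeated use of (3), the decoder $\varphi_{s,q_s}\circ\dots\circ\varphi_{j+1,q_{j+1}}$ reads $P_j$ from $C^*$. So in every outcome of the walk, all of $P_1,\dots,P_s$ are readable from one window.

**Conclusion.** Now fix a window $C$ in advance. The set of cells readable from $C$ depends only on $\lambda$, and not on the walk. By (1), conditioned on any history, $P_j$ belongs to this set with probability less than $a/T$. All $s$ drawn cells therefore belong to it with probability at most $(a/T)^s$. A union bound over the windows yields
$$1\le K\,(a/T)^s.$$
Thus $T\le K^{1/s}a\le\mu^7a$, and the lemma follows from $K\le\mu^{7s}$. ∎

**Theorem 5.** *Let $G$ be a connected graph with positive edge weights and density constant $\mu$. For $0<\varepsilon<\operatorname{diam}(G)$ and $s=\lceil\sqrt{\log(\operatorname{diam}(G)/\varepsilon)}\rceil$,*
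$$\log|\mathcal H(G)|\le b_\varepsilon(G)\,\mu^{16s}.$$

*Proof.* Since $\operatorname{diam}(G)\le2^{s^2}\varepsilon$, Fact 1 gives $n\le b\mu^{s^2}$, and so $\log n\le bs^2\mu$. Using $s^3\le\mu^{2s}$ and $5\le\mu^3$, we bound the additive term in Lemma 4 by
$$\mu^{7s}(b+4s\log n)\le5bs^3\mu^{7s+1}\le b\mu^{9s+4}=:A.$$

Let $R_j=2^{s(j+1)+1}\varepsilon$ for $0\le j\le s-1$. A ball of radius $R_0$ has at most $b\mu^{s+1}$ vertices, so $M(R_0)\le A$. For $j\ge1$, Lemma 4 implies
$$M(R_j)+2A\le\mu^7\big(M(R_{j-1})+2A\big).$$
Therefore
$$M(R_j)\le3A\mu^{7j}\le b\mu^{16s}\qquad\text{for }0\le j\le s-1.\tag{4}$$
Finally, $R_{s-1}\ge\operatorname{diam}(G)$, so $\mathcal L(x,R_{s-1})=\mathcal H(G)$ for every $x$. ∎

*Proof of Theorem 1.* If $w\ge\operatorname{diam}(G)$, then $b\ge n$ and there is nothing to prove. Otherwise apply Theorem 5 with $\varepsilon=w$, and use $b_w(G)\le b$ and $\operatorname{diam}(G)\le w\,d(G)$. ∎

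### 3.1 Computational aspects

A bound on the number of halfspaces does not by itself provide a way to find them. However, (4) also counts labellings that are only known to be consistent on a ball. This allows us to assemble halfspaces scale by scale.

**Theorem 6.** *In the setting of Theorem 5, with rational weights and rational $\varepsilon$, all halfspaces can be listed in time $2^{b_\varepsilon(G)\mu^{20s}}$ times a polynomial in the input size.*

*Proof.* For all $x\in V$ and $0\le j\le s-1$ we compute a list $\mathcal A_j(x)$ of labellings of $B(x,R_j)$. The list $\mathcal A_0(x)$ consists of all labellings of $B(x,R_0)$. For $j\ge1$ we proceed as follows.

1. Cover $B(x,\rho R_j)$ by at most $\mu^{2s+2}$ balls $B(y,R_{j-1})$, using Fact 1.
2. Go through all ways of choosing one member of $\mathcal A_{j-1}(y)$ for each ball of the cover.
3. Whenever the chosen labellings agree on overlaps and give a consistent labelling of $B(x,\rho R_j)$, add its restriction to $B(x,R_j)$ to $\mathcal A_j(x)$. Discard duplicates.

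By induction, $\mathcal A_j(x)$ contains the restriction of every halfspace. So the consistent members of $\mathcal A_{s-1}(x)$, for any $x$, are exactly the halfspaces.

For $j\ge1$, step 3 ensures that $\mathcal A_j(x)\subseteq\mathcal L(x,R_j)$. By (4), every such list has at most $2^{b\mu^{16s}}$ members. The same holds for $j=0$, because $|B(x,R_0)|\le b\mu^{s+1}$. Step 2 therefore examines at most $2^{b\mu^{18s+2}}\le2^{b\mu^{20s}}$ choices, and each is processed in polynomial time. ∎

Taking $\varepsilon=w$ gives the running time stated in the abstract; if $w\ge\operatorname{diam}(G)$, exhaustive search suffices. From the list we can decide whether two vertex sets are separated by a halfspace, and we can find a halfspace with the fewest errors on a labelled sample.

Separation is NP-complete on general graphs [Artigas et al., 2011, Seiffarth et al., 2023]. On a class with bounded $\mu$ and $b_w(G)=n^{o(1)}$, it is not NP-hard unless the exponential time hypothesis fails.

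### 3.2 Learning halfspaces

The following consequences use standard arguments for finite hypothesis classes.

**Corollary 7.** *Let $t$ be the bound of Theorem 1 or Theorem 5, and let the labels be given by a halfspace of $G$.*

1. *The VC dimension of $\mathcal H(G)$ is at most $t$. For any distribution on $V$, with probability at least $1-\beta$, every halfspace that fits $O((t+\log(1/\beta))/\gamma)$ independent examples has error at most $\gamma$.*
2. *The labels can be predicted online with at most $t$ mistakes, for any order of the vertices.*
3. *Always querying a vertex that splits the remaining halfspaces most evenly determines all labels with at most $t\cdot\operatorname{qc}(G)$ queries.*

*Given the list of halfspaces, all three learners run in time polynomial in its size and in the size of their input.*

*Proof.* Shattering $k$ vertices requires $2^k$ halfspaces, and the sample bound is Occam's razor [Blumer et al., 1987]. The second claim is the guarantee of the Halving algorithm [Littlestone, 1988].

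The third claim follows from the usual analysis of greedy splitting [Arkin et al., 1998]. Let $F$ be the set of remaining halfspaces, with $|F|\ge 2$. Let $k$ be the largest size, over all vertices, of the smaller side of the split of $F$ at that vertex. Answer the queries of an optimal strategy by the majority label in $F$. Each answer excludes at most $k$ members, and at most one member survives $\operatorname{qc}(G)$ answers. Hence $k\ge(|F|-1)/\operatorname{qc}(G)$.

A greedy query excludes at least $k$ members, so it multiplies $|F|-1$ by at most $1-1/\operatorname{qc}(G)$. After $t\cdot\operatorname{qc}(G)$ queries we have $|F|-1\le2^te^{-t}<1$. ∎

## 4 Bounds for geometric graph families

Table 1 evaluates our bound on three families. In each of them the vertices are points in $\mathbb R^m$.

**Table 1:** Upper bounds on $\log|\mathcal H(G)|$, and hence on the VC dimension and the mistake bound. The constants depend on $m$ and on $W$ or $c$.

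| graph family | assumption | bound |
|---|---|---|
| grids $\{1,\dots,L\}^m$ | arbitrary weights in $[1,W]$ | $2^{O(\sqrt{\log n})}$ |
| $\varepsilon$-neighbourhood graphs | Euclidean weights, stretch at most $c$, maximum degree $\Delta$ | $\Delta\cdot2^{O(\sqrt{\log n})}$ |
| greedy Euclidean $c$-spanners | $c>1$, any point set of aspect ratio $\Phi$ | $2^{O(\sqrt{\log 2\Phi})}$ |

**Weighted grids.** The stretch with respect to the $\ell_1$ norm is at most $W$, so $\mu\le(4W+1)^m$ by Fact 2. A ball of radius at most $W$ has at most $(2W+1)^m$ vertices. Theorem 1 gives the bound.

For comparison, let $m\ge3$. Joining the $i$-th row of one layer to the $i$-th column of the next layer gives a clique minor of size $L=n^{1/m}$. So every bound that is linear in the treewidth or the largest clique minor is polynomial here.

**Neighbourhood graphs.** Two points are joined if their Euclidean distance is at most $\varepsilon$, and this distance is the edge weight. A ball of radius $w\le\varepsilon$ lies in a closed neighbourhood, so it has at most $\Delta+1$ vertices. Fact 2 and Theorem 1 give the bound.

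The stretch is at most $3$ whenever the points lie in a convex body and every point of the body is within $\varepsilon/4$ of one of them. Indeed, divide the segment between two sample points at distance $\ell>\varepsilon$ into $\lceil2\ell/\varepsilon\rceil$ equal pieces. Move each division point to a nearest sample point. Consecutive points are then at most $\varepsilon$ apart, so we obtain a walk of length at most $3\ell$.

**Greedy spanners.** The greedy $c$-spanner processes pairs of points by non-decreasing distance. It joins a pair if their current graph distance exceeds $c$ times their Euclidean distance. The stretch is at most $c$, so Fact 2 applies. The aspect ratio $\Phi$ is the largest distance between two points divided by the smallest. Let $\varepsilon$ be half the smallest distance, so that $\operatorname{diam}(G)/\varepsilon\le2c\Phi$.

The local size $b_\varepsilon(G)$ is bounded by a known sparsity property of greedy spanners [Le and Than, 2022], whose proof we recall. Put $\eta=(c-1)/(3c)$. Suppose an edge $uv$ of length $\ell$ is added before an edge $u'v'$ of length $\ell'\ge\ell$. Suppose also that $\|u-u'\|\le\eta\ell$, and that the unit vectors from $u$ to $v$ and from $u'$ to $v'$ differ by at most $\eta$. Then $\|v-v'\|\le\ell'-(1-2\eta)\ell$. Both $\|u-u'\|$ and $\|v-v'\|$ are less than $\ell'$, so these pairs already have stretch at most $c$ when $u'v'$ is processed. At that time there is a walk from $u'$ to $v'$ of length at most
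$$c\eta\ell+\ell+c\big(\ell'-(1-2\eta)\ell\big)=c\ell',$$
a contradiction.

Hence any two edges longer than $r$ that start in one ball of radius $r$ have starting points more than $\eta r$ apart or directions more than $\eta$ apart. By packing, their number is bounded in terms of $m$ and $c$. Theorem 5 gives the bound.

## 5 Discussion

**Minor-based bounds.** The VC dimension of halfspaces is smaller than the Radon number [Moran and Yehudayoff, 2019], which is at most twice the size of the largest clique minor [Duchet and Meyniel, 1983]. The treewidth bound of Thiessen and Gärtner [2021] follows from these two facts, and Thiessen and Gärtner [2022] use the Radon number for online learning. These bounds are stronger than ours on graphs that exclude a fixed minor. They give nothing subpolynomial on weighted grids of dimension three or more, and we are not aware of any earlier bound that does. Our proof counts halfspaces directly and says nothing about the Radon number.

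**Margin-based bounds.** The density dimension appears in the classification bounds of Gottlieb et al. [2017] and in the query bounds of Bressan et al. [2021] for convex clusters. Thiessen and Gärtner [2021] discuss the same parameter when comparing their results with margin-based bounds. Those bounds deteriorate as the margin between the classes vanishes. Ours depend only on the unlabelled graph.

**Listing and separating halfspaces.** Glantz and Meyerhenke [2017] list the halfspaces of unweighted bipartite and planar graphs in polynomial time. Chepoi [2024] and Nair [2026] solve the separation problem on further classes of unweighted graphs. Bressan et al. [2025] obtain sharp counts and efficient learners for the smaller class of monophonic halfspaces, which are defined by induced paths.

Lemma 2 is a quantitative use of the rule that a change of label on a shortest path determines the labels on its extensions. This rule underlies the shadows of Chepoi [1994] and the querying algorithm of Thiessen and Gärtner [2021]. The new step is its combination with a random walk in Lemma 4.

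**Limitations.** The linear dependence on $b$ in Theorem 1 is necessary. The complete Euclidean graph on $n$ points in general position in the plane has $\mu\le25$, $b=n$, $d(G)=1$ and $2^n$ halfspaces.

We have not shown that the dependence on $d(G)$ is optimal. Paths give a lower bound of order $\log d(G)$, and a polylogarithmic upper bound is possible. We have not optimised the constant in the exponent either, so the improvement over earlier bounds is asymptotic.

Finally, $\operatorname{qc}(G)$ itself has no bound of this kind. A path with one leaf attached to every vertex has bounded $\mu$ and $b$. Yet all of its $n/2$ leaves must be queried in the worst case [Thiessen and Gärtner, 2021, Theorem 7].

**Extensions.** Two questions remain open. The first is whether bounded degree and weights of bounded ratio force $\log|\mathcal H(G)|=n^{o(1)}$ without any assumption on the dimension. The second is whether Theorem 1 extends to partitions into three or more convex classes. Lemma 2 uses that there are only two labels.
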